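# The Smallest Metastable Instanton in the Kac–Heisenberg Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free energy functional of Kac's model on $\mathbb Z^2$ for spins in $S^2$. The ferromagnetic potential is fixed, of finite range and invariant under quarter turns, and the temperature is fixed below the mean field critical value. We prove that at distance $L$ from the boundary every stable critical point has gradient $O(L^{-1/2})$ and modulus $m_\beta+O(L^{-1})$. No assumption is made on the boundary condition, the energy or the degree. Both exponents are optimal: for a large constant $K$, suitable boundary conditions on a box of size $L$ admit local minimizers close to a Belavin–Polyakov instanton of any radius between $K\sqrt L$ and $L/K$. For spins in $S^{q-1}$ with $q\ge4$, the optimal gradient bound is $O(L^{-1})$.

**KEY WORDS:** Kac's model, Heisenberg model, Belavin–Polyakov instanton, metastable state, second variation

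## INTRODUCTION

In the continuum, the two-dimensional Heisenberg ferromagnet has metastable states of every degree and every size, the instantons of Belavin and Polyakov (Ref. 1). El Bouanani and Rouleux (Ref. 5, Sec. 5, reprinted in the thesis of the first author) asked how far these states survive perturbations such as temperature. They looked for them among the local minimizers of the free energy of Kac's model, with boundary spins precessing around a pole. They conjectured that in the thermodynamic limit a minimizer either vanishes somewhere or retains its degree, although their simulations often showed a loss of degree.

We determine the scale on which instantons survive, for a fixed potential and a fixed subcritical temperature. *The smallest metastable instanton in the bulk of a box of size $L$ has radius of order $\sqrt L$.* No boundary condition can hold a smaller one, and a precessing boundary condition holds one of that size. In particular, every pointwise limit of local minimizers is constant. So the conjecture fails if it is read as a statement about pointwise limits with nonzero degree.

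The exponent has a simple explanation. The finite range of the interaction lowers the energy of an instanton of radius $\rho$ by $c\rho^{-2}$, so the dilation mode is unstable. This mode has a tail $\rho/|x|$, and cutting it off at the boundary costs $\rho^2/L^2$. The two terms balance at $\rho\approx\sqrt L$. The difficulty is that a general stable state may contain an unbounded number of instantons and anti-instantons on many scales. There is then no dilation mode to write down.

The collapse of a single lattice instanton is well known in physics (Refs. 4, 14). Averaging the second variation over conformal fields of the sphere rules out nonconstant stable maps in other settings; see Leung (Ref. 10) and, for finite graphs without boundary, Markdahl, Thunberg and Gonçalves (Ref. 11). For $q=3$ that argument gives only the bound $(\log L)^{-1/4}$ here. Garban and de Montgolfier (Ref. 6) have developed a regularity theory for lattice harmonic maps, with small-gradient estimates for the low temperature $O(N)$ model that are uniform in the boundary condition. Our qualitative first step is close in spirit to these works. On the round sphere and at low energy, Refs. 7 and 9 show that regularizing the Dirichlet energy selects special harmonic maps. As far as we know, the optimal estimate for all stable states is new, even at zero temperature.

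The results are stated in Sec. 1. In Sec. 2 we prove a Liouville theorem and pass to the continuum. In Sec. 3 we show that, on holomorphic variations, the first correction to the Hessian is minus the square of a Wronskian. In Sec. 4 we replace the dilation mode by three variations decaying like $1/z$, whose total cost far away does not depend on the configuration. In Sec. 5 we show that instantons and anti-instantons cannot lie close together in a stable state. The upper bound is completed in Sec. 6, and the examples are constructed in Sec. 7.

## 1. THE FREE ENERGY FUNCTIONAL AND ITS METASTABLE STATES

Identify $\mathbb R^2$ with $\mathbb C$, and write $B_s(z)$ for discs, with $B_s=B_s(0)$. Let $J\ge0$ be a finitely supported function on $\mathbb Z^2$ with
$$\sum_eJ(e)=1,\qquad J(ie)=J(e),\qquad J(1)>0 .$$
This includes the potentials $J_\delta$ of Ref. 5. Put $M_k=\sum_eJ(e)|e|^k$.

Let $q\ge3$ and $\beta>q$. Set $f(t)=\frac{d}{dt}\log\int_{S^{q-1}}e^{t\sigma_1}d\sigma$, which is the Langevin function when $q=3$. It is a smooth, strictly concave bijection of $[0,\infty)$ onto $[0,1)$, with $f'(0)=1/q$. Let $m_\beta>0$ solve $m_\beta=f(\beta m_\beta)$. The excess mean field free energy $W$ is given by
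$$W'(r)=-r+\beta^{-1}f^{-1}(r),\qquad W(m_\beta)=0 .$$
It decreases on $(0,m_\beta)$, increases to $+\infty$ on $(m_\beta,1)$, and satisfies $W''(0)<0$. With $\alpha=\beta f'(\beta m_\beta)\in(0,1)$, we have $W_2:=W''(m_\beta)=\alpha^{-1}-1>0$.

For a finite set $\Lambda$ and a magnetization $m:\mathbb Z^2\to\mathbb R^q$ with $|m|\le1$, the functional of Ref. 5 is
$$\mathcal F_\Lambda(m)=\frac14\sum_{x\in\Lambda\text{ or }y\in\Lambda}J(x-y)|m(x)-m(y)|^2+\sum_{x\in\Lambda}W(|m(x)|).\tag{1.1}$$
The values of $m$ outside $\Lambda$ form the boundary condition. The Euler–Lagrange equation is
$$m=f(\beta|J*m|)\,\frac{J*m}{|J*m|}\quad\text{in }\Lambda .\tag{1.2}$$
We call $m$ *stable in $\Lambda$* if it solves (1.2) and the Hessian $H$ of $\mathcal F_\Lambda$ is nonnegative on variations supported in $\Lambda$. Every local minimizer is stable. All constants may depend on $J,\beta,q$.

**Theorem 1.1.** *Let $\nu=1/2$ if $q=3$, and $\nu=1$ if $q\ge4$. There is $C$ such that, whenever $m$ is stable in $B_L(x)\cap\mathbb Z^2$ with $L\ge1$,*
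$$\max_{|e|=1}|m(x+e)-m(x)|\le CL^{-\nu},\qquad \big||m(x)|-m_\beta\big|\le CL^{-2\nu}.$$

Let $U(z)=(2z_1,2z_2,|z|^2-1)/(1+|z|^2)$ be the Belavin–Polyakov instanton, and let $\Lambda_L=[-L,L]^2\cap\mathbb Z^2$.

**Theorem 1.2.** *Let $q=3$. For every $\varepsilon>0$ there is $K$ with the following property. If $K\sqrt L\le\rho\le L/K$, then $\mathcal F_{\Lambda_L}$ with boundary condition $m_\beta U(x/\rho)$ has a local minimizer $m$ such that, for some $|x_0|\le\varepsilon L$,*
$$\sup_{x\in\mathbb Z^2}\big|m(x)-m_\beta U((x-x_0)/\rho)\big|\le\varepsilon .$$

**Remarks.** (1) Take $\rho=K\sqrt L$. The boundary condition has precession number one and tilt of order $L^{-1/2}$. The minimizer turns through a fixed angle over a distance $\rho$, so the first exponent in Theorem 1.1 is optimal for $q=3$. By (2.3) below, so is the second.

(2) For $q\ge4$, take the helix $m=r(\cos kx_1,\sin kx_1,0,\dots,0)$ with $k=c/L$. It solves (1.2) for some $r$ with $m_\beta-r\asymp k^2$. For small $c$ it is stable in $B_L$, by (2.1) and Poincaré's inequality. Thus both exponents are again optimal.

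(3) Both theorems also hold at $\beta=\infty$, that is, for the classical Hamiltonian with $|m|\equiv1$. In the proofs one sets $r=m_\beta=1$ and $\sigma=\varphi=0$, and omits the terms containing $W$ or $1/W_2$.

## 2. SECOND VARIATION AND CONTINUUM LIMIT

### 2.1. A Liouville Theorem

Write $m=rn$ with $r=|m|$ and $|n|=1$, choosing $n$ arbitrarily where $r=0$. Put $c_{xy}=n_x\cdot n_y$. We extend $H$ to $\mathbb C^q$-valued variations as a Hermitian form. The radial part of (1.2) is $W'(r_x)=-r_x+\sum_yJ(x-y)r_yc_{xy}$. Inserting it in the Hessian gives
$$\begin{aligned}H(r\xi)={}&\frac12\sum_{x,y}J(x-y)r_xr_y\Big[|\xi_x-\xi_y|^2-\tfrac12|n_x-n_y|^2\big(|\xi_x|^2+|\xi_y|^2\big)\Big]\\&+\sum_x\big(r_x^2W''(r_x)-r_xW'(r_x)\big)|\xi_x\cdot n_x|^2 .\end{aligned}\tag{2.1}$$

Let $(E_k)$ be an orthonormal basis of $\mathbb R^q$. As in Refs. 10 and 11, put $N_k=E_k-(E_k\cdot n)n$. Since $\sum_kN_k(x)\cdot N_k(y)=q-2+c_{xy}^2$, every real function $g$ supported in $\Lambda$ satisfies
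$$\sum_kH(rgN_k)=\frac12\sum_{x,y}J(x-y)r_xr_y\Big[(q-2+c_{xy}^2)(g_x-g_y)^2-(1-c_{xy})(q-2-c_{xy})(g_x^2+g_y^2)\Big].\tag{2.2}$$

**Proposition 2.1.** *If $m$ is stable in every finite set, then $m$ is constant and $|m|=m_\beta$.*

**Proof:** Use logarithmic cutoffs $g$, equal to $1$ on larger and larger discs, with Dirichlet energy tending to $0$. Then (2.2) shows that $\sum_kH(rgN_k)\to0$, and that $n_x=n_y$ whenever $J(x-y)r_xr_y>0$.

Suppose $r(x_0)=0$. Testing with $rgN_k+t\mathbf 1_{x_0}E_k$ and summing over $k$ gives
$$0\le-2t(q-1)(J*r)(x_0)+Ct^2\quad\text{for all }t .$$
Hence $r$ vanishes at the neighbours of $x_0$, and so everywhere. But $m\equiv0$ is unstable, because $W''(0)<0$.

Thus $r>0$, $n$ is constant, and $r=f(\beta J*r)$. From $\sup r\le f(\beta\sup r)$ we get $r\le m_\beta$. Hence $r-J*r=-W'(r)\ge0$. The walk with steps $J$ is recurrent, so $r$ is constant, and therefore $r=m_\beta$. $\square$

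Solutions of (1.2) satisfy $r\le f(\beta)<1$, so stability passes to pointwise limits. Put $\gamma(x)=\max_{|e|=1}|n_{x+e}-n_x|$. Compactness gives:

**Corollary 2.2.** *As $L\to\infty$, we have $\gamma(x)\to0$ and $r_x\to m_\beta$, uniformly over all $m$ stable in $B_L(x)$.*

### 2.2. Regularity

Choose a real Schwartz function $\Theta$ such that $\hat\Theta$ is supported in $(-3\pi/2,3\pi/2)^2$ and its $2\pi\mathbb Z^2$-translates sum to $1$. Then $\tilde\phi=\sum_x\phi(x)\Theta(\cdot-x)$ interpolates a bounded lattice function $\phi$ and reproduces constants. Each derivative of $\tilde\phi$ is the corresponding finite difference of $\phi$ convolved with a Schwartz function. We put $u=\tilde n/|\tilde n|$, and write $r$ also for $\tilde r$.

**Lemma 2.3.** *There is $\varepsilon_0>0$ with the following property. Suppose that (1.2) holds in $B_s(z)$, with $|r-m_\beta|\le\varepsilon_0$ and $\gamma\le A/s$ there, and that $s\ge s_0(A)$. Then on $B_{s/2}(z)$ the tangential part of $\Delta u$ is $O(s^{-4})$, and*
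$$|\nabla^ku|\le Cs^{-k},\qquad|\nabla^k(r-m_\beta)|\le Cs^{-2-k},\qquad r-m_\beta=-\frac{m_\beta M_2}{4W_2}|\nabla u|^2+O(s^{-3}).\tag{2.3}$$
*The constants depend on $A$ and $k$.*

**Proof:** We bootstrap the modulus and the direction in turn, as in Ref. 3. Put $h=1/s$ and rescale the lattice to $h\mathbb Z^2$. Let $\nabla_e\phi=h^{-1}(\phi(\cdot+he)-\phi)$, and set
$$\Delta_h=h^{-2}(J*{}-1),\qquad\sigma=h^{-2}(r-m_\beta),\qquad G=\tfrac12\sum_eJ(e)\,r(\cdot+he)|\nabla_en|^2 .$$
Equation (1.2) splits into
$$r=f\big(\beta(J*r-h^2G)\big),\qquad r\Delta_hn=-Gn-h^2\sum_eJ(e)\nabla_e\sigma\,\nabla_en .\tag{2.4}$$
For small $\varepsilon_0$, the first equation gives $|r-m_\beta|\le\alpha'J*|r-m_\beta|+Ch^2$ with $\alpha'<1$. Iterating $C\log(1/h)$ times shows that $\sigma$ is bounded on smaller discs. The same equation then reads
$$\sigma-\alpha J*\sigma=-\alpha G+h^2\mathcal N_h(J*\sigma-G),\tag{2.5}$$
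where the functions $\mathcal N_h$ are smooth, locally uniformly in $h$.

Let $\mathcal W^k$ be the class of lattice functions whose difference quotients of order at most $k$ are bounded, uniformly in $h$, in $L^p$ of every smaller disc, for every $p<\infty$. We use four facts.

- $\mathcal W^k$ is an algebra, and it contains smooth functions of its bounded elements.
- $h\mathcal W^k\subset\mathcal W^{k+1}$.
- If $\phi$ is bounded and $\phi-\alpha J*\phi\in\mathcal W^k$, then $\phi\in\mathcal W^k$. This follows by truncating the Neumann series after $C\log(1/h)$ terms.
- If $\phi\in\mathcal W^{k+1}$ and $\Delta_h\phi\in\mathcal W^k$, then $\phi\in\mathcal W^{k+2}$. This follows from a cutoff and Mikhlin's multiplier theorem, since $1-\hat J(\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^2$.

Suppose $\sigma\in\mathcal W^k$ and $n\in\mathcal W^{k+1}$, as is true for $k=0$. Then (2.4) gives $n\in\mathcal W^{k+2}$. So $G\in\mathcal W^{k+1}$, and (2.5) gives $\sigma\in\mathcal W^{k+1}$. By the discrete Sobolev inequality, all difference quotients are locally bounded. This proves the derivative bounds.

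Taylor expansion of (2.4) and (2.5) gives the other two assertions at lattice points. They extend to all points by the derivative bounds and bilinear interpolation. $\square$

### 2.3. Blow-up

To prove Theorem 1.1 it suffices to show $\gamma(x)\le CL^{-\nu}$. The bound on $r$ then follows from Lemma 2.3 with $s=L^\nu/2$.

Suppose instead that $m_j$ is stable in $B_{L_j}(x_j)$ and $\gamma(x_j)L_j^\nu\to\infty$. Maximize $\gamma(x)d(x)^\nu$ over $B_{L_j/2}(x_j)$, where $d(x)=L_j/2-|x-x_j|$, and move the maximizer to the origin. Put $h=\gamma(0)$ and $d=d(0)$. Then $hd^\nu\to\infty$ and $\gamma\le2h$ on $B_{d/2}$. By Corollary 2.2, $h\to0$ and $r\to m_\beta$ uniformly there.

From now until the end of Sec. 6, we rescale the lattice to $h\mathbb Z^2$, usually omit the index $j$, and pass freely to subsequences. Put $R=\min(hd/4,h^{-2})$. By Lemma 2.3, the functions $u$ and $\sigma=h^{-2}(r-m_\beta)$ are bounded in every $C^k(B_R)$, and the tangential part of $\Delta u$ is $O(h^2)$. Hence $u$ converges in $C^\infty_{\rm loc}$ to a harmonic map $u_\infty$ on $\mathbb C$. This map has bounded derivatives, and $|\nabla u_\infty(0)|\ge1$.

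If $q\ge4$, then $q-2-c_{xy}\ge1$. A logarithmic cutoff between $B_1$ and $B_R$ in (2.2) gives $\int_{B_1}|\nabla u_\infty|^2=0$, a contradiction. This proves Theorem 1.1 for $q\ge4$.

From now on $q=3$, so that
$$hR\to\infty,\qquad R\le h^{-2}.\tag{2.6}$$

## 3. COMPLEX STRUCTURE AND THE LATTICE CORRECTION

### 3.1. The Continuum Form

Let $u$ be any smooth map from a planar domain to $S^2$. Write $\langle V,V'\rangle=V\cdot\overline{V'}$ on $\mathbb C^3$. The line bundle $\mathcal T=\{V:u\times V=iV\}$ gives an orthogonal splitting $\mathbb C^3=\mathcal T\oplus\overline{\mathcal T}\oplus\mathbb Cu$. Let $\Pi$ be the projection on $\mathcal T$. With $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$, set
$$D=\Pi\partial,\qquad\bar D=\Pi\bar\partial,\qquad a=\Pi\partial u,\qquad b=\Pi\bar\partial u,\qquad\tau=\tfrac14\Pi\Delta u .$$
Then $\partial u=a+\bar b$ and $|\nabla u|^2=4(|a|^2+|b|^2)$. The map is holomorphic if $b=0$ and antiholomorphic if $a=0$.

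A section $V$ of $\mathcal T$ satisfies $V\cdot V=V\cdot u=0$. Differentiating these relations gives
$$\partial V=DV-\langle V,b\rangle u,\qquad\bar\partial V=\bar DV-\langle V,a\rangle u .\tag{3.1}$$
Consequently $Db=\bar Da=\tau$ and $[D,\bar D]=|a|^2-|b|^2$. Write $\equiv$ for equality up to a divergence. For a section $S$ of $\mathcal T^{\otimes l}$ we obtain
$$|DS|^2\equiv|\bar DS|^2+l\,(|a|^2-|b|^2)|S|^2 .\tag{3.2}$$

For compactly supported $V$, this yields the complex form of the second variation, familiar from Ref. 12:
$$Q(V):=\frac14\int\big(|\nabla V|^2-|\nabla u|^2|V|^2\big)=\int\big(|\bar DV|^2-|b|^2|V|^2\big)=\int\big(|DV|^2-|a|^2|V|^2\big).\tag{3.3}$$
The reflection $z\mapsto\bar z$ preserves $Q$ and exchanges $(a,D)$ with $(b,\bar D)$.

Put $u_k=u\cdot E_k$ and $X_k=\Pi E_k$. Differentiating $E_k=X_k+\bar X_k+u_ku$ gives
$$\bar DX_k=-u_kb,\qquad DX_k=-u_ka .$$
Also $\sum|X_k|^2=\sum u_k^2=1$ and $\sum u_kX_k=0$. Hence every complex function $g$ satisfies, pointwise,
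$$\sum_k\big(|\bar D(gX_k)|^2-|b|^2|gX_k|^2\big)=|\bar\partial g|^2 .\tag{3.4}$$
The right side does not depend on $u$.

**Lemma 3.1.** *A harmonic map $\mathbb C\to S^2$ with $Q\ge0$ is holomorphic or antiholomorphic.*

**Proof:** Fix a compactly supported section $\Psi$, and take logarithmic cutoffs $g$ equal to $1$ on its support. By (3.4) and the Cauchy–Schwarz inequality, $Q(gX_k,\Psi)\to0$. On the other hand, $Db=0$ and $|b|^2X_k=(\bar b\cdot E_k)b$, so
$$Q(gX_k,\Psi)=\int\langle D(u_kb)-|b|^2X_k,\Psi\rangle=\int(a\cdot E_k)\langle b,\Psi\rangle .$$
Thus $|a||b|=0$. Since $\bar Da=0$, either $a$ vanishes identically or its zeros are isolated. $\square$

### 3.2. The Next Order

Return to the sequence of Sec. 2.3. A prime denotes the derivative $e\partial+\bar e\bar\partial$ along the step $e$. For a section $V$ and a complex function $\varphi$, define
$$\begin{aligned}\mathcal B(V,\varphi)={}&m_\beta^2\sum_eJ(e)\Big[\tfrac1{24}\operatorname{Re}\langle V',V'''\rangle-\tfrac1{24}(u'\cdot u''')|V|^2-\tfrac1{16}|u'|^2(|V|^2)''\Big]\\&+\sum_eJ(e)\Big[m_\beta\sigma\big(|V'|^2-|u'|^2|V|^2\big)+m_\beta^2\operatorname{Re}\langle V',(\varphi u)'\rangle\Big]+m_\beta^2W_2|\varphi|^2 .\end{aligned}\tag{3.5}$$
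Put $[V]^2=\int\|V\|^2_{C^8(B_1(z))}\,dz$, and define $[\varphi]$ likewise.

**Lemma 3.2.** *If $V$ and $\varphi$ are smooth and supported in $B_{R-2}$, then*
$$0\le H\big(r(V+h^2\varphi u)\big)=m_\beta^2M_2\,Q(V)+h^2\int\mathcal B(V,\varphi)+O\big(h^4([V]^2+[\varphi]^2)\big).\tag{3.6}$$
*Moreover, $\sum_k\mathcal B(X_k,0)\le0$ pointwise.*

**Proof:** Expand each bond term of (2.1) about the midpoint of the bond. By symmetry only even powers of $h$ occur. Denoting the values at the endpoints by $\pm$, we have
$$|V_+-V_-|^2=h^2|V'|^2+\tfrac{h^4}{12}\operatorname{Re}\langle V',V'''\rangle+\cdots,$$
$$\tfrac12(|V_+|^2+|V_-|^2)=|V|^2+\tfrac{h^2}8(|V|^2)''+\cdots,\qquad r_+r_-=m_\beta^2+2h^2m_\beta\sigma+\cdots .$$
By Poisson summation, the Riemann sum of a function $F$ differs from its integral by $O(h^4\|\nabla^4F\|_{L^1})$. This gives (3.6).

Next, $\sum_k\langle X_k(x),X_k(y)\rangle=\operatorname{tr}(\Pi_x\Pi_y)=\frac14(1+u(x)\cdot u(y))^2$. So the brackets in (2.1) with $\xi=X_k$ add up to $-\frac18|u(x)-u(y)|^4$. Comparing the coefficients of $h^4$ gives the last assertion. $\square$

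In particular,
$$Q(V)\ge-Ch^2[V]^2 .\tag{3.7}$$
Hence $Q\ge0$ for $u_\infty$. By Lemma 3.1, after replacing $m$ by $-m$ if necessary, *$u_\infty$ is holomorphic*. By (2.3), the limit of $\sigma$ is $\sigma_\infty=-m_\beta M_2|a_\infty|^2/W_2$.

**Proposition 3.3.** *Suppose that*
$$b=0,\qquad\bar DV=0,\qquad\sigma=-\frac{m_\beta M_2}{W_2}|a|^2,\qquad\varphi=-\frac{M_2}{W_2}\langle DV,a\rangle .$$
*Let $\omega=a\otimes DV-V\otimes Da$. Then*
$$\mathcal B(V,\varphi)\equiv-c_*|\omega|^2,\qquad c_*=m_\beta^2\Big(\frac{M_4}8+\frac{M_2^2}{2W_2}\Big).$$
*The omitted term is the divergence of a field quadratic in $V$ and its derivatives, with coefficients polynomial in $u$ and its derivatives.*

**Proof:** Put $I_1=|a|^2|DV|^2$, $I_2=|Da|^2|V|^2$ and $I_3=|a|^4|V|^2$. We have $\bar Da=0$ and $\bar DDV=-|a|^2V$. Applying (3.2) to $\langle V,a\rangle$, to $DV$ and to $a\otimes V$ gives
$$I_1\equiv I_2,\qquad|D^2V|^2\equiv I_1+I_3,\qquad|D(a\otimes V)|^2\equiv2I_3 .$$
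By the parallelogram law,
$$|\omega|^2=2I_1+2I_2-|D(a\otimes V)|^2\equiv4I_1-2I_3 .\tag{3.8}$$

After integration by parts, the first bracket in (3.5) becomes $-P_e/24$, where
$$P_e=|V''|^2-|u''|^2|V|^2+2|u'|^2(|V|^2)'' .$$
From (3.1) we compute
$$|u'|^2=2|e|^2|a|^2,\qquad|u''|^2=|e|^4(2|Da|^2+4|a|^4),\qquad V'=eDV-\bar e\langle V,a\rangle u,$$
$$V''=e^2D^2V-2|e|^2|a|^2V-\bar e^2\langle V,a\rangle\bar a-\big(2|e|^2\langle DV,a\rangle+\bar e^2\langle V,Da\rangle\big)u .$$
Also $\partial\bar\partial|V|^2=|DV|^2-|a|^2|V|^2$. Terms proportional to $e^2|e|^2$ or its conjugate cancel under $e\mapsto ie$. Therefore
$$\begin{aligned}M_4^{-1}\sum_eJ(e)P_e&=(|D^2V|^2+4I_1+I_2+5I_3)-(2I_2+4I_3)+8(I_1-I_3)\\&\equiv12I_1-6I_3\equiv3|\omega|^2 .\end{aligned}$$

In the second line of (3.5), the term containing $\sigma$ equals $-m_\beta^2M_2^2(I_1-I_3)/W_2$. Integrating $\langle V',(\varphi u)'\rangle$ by parts, the terms containing $\varphi$ become
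$$2m_\beta^2M_2\operatorname{Re}\big(\langle DV,a\rangle\bar\varphi\big)+m_\beta^2W_2|\varphi|^2=-m_\beta^2M_2^2I_1/W_2 .$$
Adding the three contributions and using (3.8) proves the Proposition. $\square$

## 4. VARIATIONS WITH A POLE

Fix a smooth cutoff $\eta$ supported in $B_{3/4}$, with $\eta=1$ on $B_{1/2}$. We first show that holomorphic energy screens $b$. A related repulsion effect for almost harmonic maps appears in Ref. 13. Our proof uses Hörmander's weighted inequality (Ref. 8).

**Lemma 4.1.** *Let $u:B_\ell\to S^2$ be smooth, with $|b|\le2/\ell$ and $|\tau|\le\ell^{-2}$. Let $0<\delta\le1$ and $t\le\ell$. If $\int_{B_t}|a|^2\ge\delta$, then*
$$\int_{B_t}|b|^2\le C\delta^{-1}(t/\ell)^{2+\delta/\pi}.$$

**Proof:** We may assume $\ell=1$ and $t\le1/2$. Let $\mu_1$ and $\mu_2$ be the probability densities on $B_t$ proportional to $|a|^2$ and to $1$. Put
$$\psi(z)=\frac{2\delta}\pi\int\log|z-y|\,\big(\mu_1-\tfrac12\mu_2\big)(y)\,dy-4|z|^2 .$$
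Then $\partial\bar\partial\psi=\delta\mu_1-\frac\delta2\mu_2-4$, and $\delta\mu_1\le|a|^2$. The operator $A=D+\frac12\partial\psi$ therefore satisfies
$$[A^*,A]=|a|^2-|b|^2-\partial\bar\partial\psi\ge\tfrac\delta2\mu_2 .$$
Apply $\|AS\|^2\ge\int\langle[A^*,A]S,S\rangle$ to $S=e^{-\psi/2}\eta b$. Since $Db=\tau$, we get
$$\frac\delta{2\pi t^2}\int_{B_t}|b|^2e^{-\psi}\le\int|D(\eta b)|^2e^{-\psi}\le C\int_{B_1}e^{-\psi}.$$
By Jensen's inequality, $e^{-\psi(z)}\le C\int|z-y|^{-2\delta/\pi}\mu_1(y)\,dy$ on $B_1$, so the right side is bounded. On $B_t$ we have $\psi\le\frac\delta\pi\log t+C$, which gives the result. $\square$

We would like to use (3.4) with $g=1/z$. An instanton lets us remove the pole at very small cost.

**Proposition 4.2.** *Let $\ell\to\infty$, and let smooth maps $u:B_\ell\to S^2$ satisfy $|b|\le2/\ell$ and $|\tau|\le\ell^{-2}$. Suppose they converge in $C^\infty_{\rm loc}$ to a nonconstant holomorphic map $u_\infty$ that takes all six values $\pm E_k$. Then there are $\kappa\in(0,1)$ depending only on $u_\infty$, a fixed radius $T_0$, and smooth sections $Z_k$ on $B_\ell$ with the following properties.*

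*(a) For $|z|\ge T_0$, we have $Z_k=(1/z+\delta_k)X_k$ with $|\nabla^i\delta_k|\le C_i|z|^{-3-i}$. The function $\delta_k$ is holomorphic for $|z|<\ell/2$ and vanishes for $|z|\ge3\ell/4$.*

*(b) $Z_k$ converges in $C^\infty_{\rm loc}$ to a section $S_k=g_kX_k$ over $u_\infty$ with $\bar DS_k=0$. Here $g_k$ is rational and $g_k=1/z+O(|z|^{-3})$.*

*(c) We have*
$$\int_{B_{T_0}}|\bar DZ_k|^2\le C\ell^{-2-\kappa},\qquad\sum_k\int_{B_\ell}\big(|\bar DZ_k|^2-|b|^2|Z_k|^2\big)\le C\ell^{-2-\kappa}.$$

By Picard's theorem, the condition on $(E_k)$ holds for almost every basis.

**Proof:** Apply Lemma 4.1 with $\delta=\min(1,\frac12\int_{B_1}|a_\infty|^2)$, and put $\kappa=\delta/\pi$. Summing over dyadic radii gives
$$\int_{B_\ell}|b|^2(1+|z|)^{-4}\le C\ell^{-2-\kappa}.\tag{4.1}$$

Choose $T_0\ge1$ so that $u_\infty$ takes the six values in $B_{T_0/4}$. On $B_{2T_0}$, take smoothly convergent unit sections of $\mathcal T$. Multiplying them by the exponential of a Cauchy transform gives smoothly convergent nonvanishing sections annihilated by $\bar D$. In this frame, a second Cauchy transform gives sections $Y_k$ on $B_{T_0}$ with
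$$\bar DY_k=-u_kb,\qquad\|Y_k\|_{L^2(B_{T_0})}\le C\|b\|_{L^2(B_{2T_0})},\qquad Y_k\to0\text{ smoothly}.$$

The section $X_k-Y_k$ is holomorphic. Its limit vanishes exactly where $u_\infty=\pm E_k$. By Hurwitz's theorem it has zeros $\zeta_k^+$ and $\zeta_k^-$ converging to distinct points of $B_{T_0/4}$. Put
$$\hat g_k(z)=\frac{z-\zeta_k^+-\zeta_k^-}{(z-\zeta_k^+)(z-\zeta_k^-)}=\frac1z+O(|z|^{-3}).$$
On $B_{T_0}$ define $Z_k=\hat g_k\,(X_k-\eta(\cdot/T_0)Y_k)$. Outside, define $Z_k$ as in (a), with $\delta_k=\eta(\cdot/\ell)(\hat g_k-1/z)$. The poles cancel against the zeros, and (a) and (b) follow.

The section $\bar DZ_k$ vanishes on $B_{T_0/2}$ and is $O(|b|+|Y_k|)$ on the rest of $B_{T_0}$. With (4.1), this gives the first bound in (c). Outside $B_{T_0}$,
$$\bar DZ_k=\bar\partial\delta_k\,X_k-(1/z+\delta_k)u_kb .$$
The terms containing $\bar\partial\delta_k$ are supported where $|z|\ge\ell/2$, and contribute $O(\ell^{-4})$ to the second integral in (c). Since $\sum u_k^2=\sum|X_k|^2$, the remaining terms add up to
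$$|b|^2\sum_k|1/z+\delta_k|^2\big(u_k^2-|X_k|^2\big)=O(|b|^2|z|^{-4}).$$
We conclude by (4.1). $\square$

## 5. INSTANTONS AND ANTI-INSTANTONS

We now verify the hypothesis on $b$ for the sequence of Sec. 2.3, on discs of radius almost $1/h$.

**Proposition 5.1.** *Let $0<\theta<1$. For small $h$, we have $|b|\le h^\theta$ on $B_{h^{-\theta}}$.*

**Proof:** Suppose the conclusion fails along a subsequence.

*Step 1: choice of scale.* For a pair of points put
$$\lambda(p,p')=\max\big(|p-p'|,\ |a(p)|^{-1},\ |b(p')|^{-1}\big).$$
This is bounded below by a positive constant. Since $a_\infty\not\equiv0$, some pair in $B_{h^{-\theta}}$ has $\lambda\le2h^{-\theta}$.

Let $N=\log(1/h)$. Replace the current pair whenever another pair has its first point within $N\lambda$ of $p$ and has at most half the value $\lambda$. The process stops, after a total displacement $O(Nh^{-\theta})=o(R)$. For the final pair put $v(z)=u(p+\lambda z)$ on $B_N$.

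For the rest of the proof, $a,b,\tau,u_k,X_k$ and $Q$ refer to $v$. They have these properties:

1. $|a(0)|\ge1$, and $|b(z')|\ge1$ at some point with $|z'|\le1$.
2. If $z_1,z_2\in B_{N-1}$ and $|z_1-z_2|\le1/2$, then $|a(z_1)|<2$ or $|b(z_2)|<2$.
3. $|\tau|\le C\lambda^2h^2\to0$ and $|\nabla^iv|\le C_i\lambda^i$.
4. If $s\ge c/\lambda$ and $|\nabla v|\le2/s$ on $B_s(z)$, then $|\nabla^iv|\le C_is^{-i}$ on $B_{s/4}(z)$. This is Lemma 2.3.

Call a sequence of sections $V$ *admissible* if it is supported in a fixed disc and, for a bounded number of points $p_l$,
$$|\nabla^iV(z)|\le C\lambda^i\Big(1+\sum_l\frac1{|z-p_l|+1/\lambda}\Big),\qquad i\le8 .$$
In the variables of (3.7), such sections have $h^2[V]^2\le Ch^2\lambda^2\log(2+\lambda)\to0$. So $\liminf Q\ge0$ on the vector space of admissible sequences. In particular, admissible triples with $Q$ bounded satisfy
$$\limsup\Big|\sum_kQ(V_k,\Psi_k)\Big|^2\le\limsup\sum_kQ(V_k)\cdot\limsup\sum_kQ(\Psi_k).\tag{5.1}$$

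We also use the usual doubling argument. If $|\nabla v(z_0)|=1/s_0$ and $M\ge1$, there are $s\le s_0$ and $z_1$ with
$$|z_1-z_0|\le2Ms_0,\qquad|\nabla v(z_1)|=1/s,\qquad|\nabla v|\le2/s\text{ on }B_{Ms}(z_1).$$
With $M=1$, property 4 gives
$$\int_{B_{3s_0}(z_0)}|\nabla v|^2\ge c .\tag{5.2}$$
If $s_0\to0$, we may let $M\to\infty$ slowly. Then $v(z_1+s\,\cdot)$ converges in $C^\infty_{\rm loc}$ to a nonconstant map, which we call a bubble.

*Step 2: a bubble exists.* Call $z$ an *$a$-point* if $|a(z_j)|\to\infty$ for some $z_j\to z$. Define *$b$-points* in the same way. If no subsequence has a point of either kind, then $v$ converges smoothly to an entire harmonic map with $Q\ge0$. By property 1, this contradicts Lemma 3.1.

After a reflection, we may therefore assume that there is an $a$-point $p_0$, and that there are points $z'\to p_1$ with $|b(z')|\ge1$. By property 2, $|b|<2$ within distance $1/3$ of any $a$-point. Likewise, $|a|<2$ within distance $1/3$ of any $b$-point.

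*Step 3: $p_1$ is not an $a$-point of any subsequence.* Suppose it is. Define $s$ by $s\sup_{B_s(z')}|\nabla v|=1$, so that $s\to0$. By (5.2) and the bound on $b$, the integral $\int_{B_{4s}(z')}|a|^2$ stays bounded below. Lemma 4.1 on $B_{1/4}(z')$ gives $s^{-2}\int_{B_{4s}(z')}|b|^2\to0$. By property 4, the interior elliptic estimate for $Db=\tau$ is uniform at scale $s$. Thus
$$|b(z')|^2\le Cs^{-2}\int_{B_s(z')}|b|^2+Cs^2\sup|\tau|^2\to0,$$
a contradiction. Hence $p_1\ne p_0$, and $a$ is bounded near $p_1$.

*Step 4: almost null variations.* Extract a holomorphic bubble with centre $p_j\to p_0$ and scale $s\to0$. Passing to a subsequence, either $b$ is bounded near $p_1$, or $p_1$ is a $b$-point. In the latter case, also extract an antiholomorphic bubble with centre $p_j'\to p_1$ and scale $s'\to0$. Choose $(E_k)$ so that each extracted bubble takes all the values $\pm E_k$.

Let $\varepsilon=\frac18\min(1,|p_0-p_1|)$ and $g=1/(z-p_j)$. Apply Proposition 4.2 to the first bubble with $\ell=\varepsilon/s$. For a large fixed $T$, put
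$$V_k=s^{-1}Z_k\big((z-p_j)/s\big)\ \text{ on }B_\varepsilon(p_j),\qquad V_k=\eta(z/T)\,gX_k\ \text{ elsewhere}.$$
These sections are admissible. By (c) and (3.4),
$$\limsup\sum_kQ(V_k)\le CT^{-2}.$$
To contradict (5.1) for large $T$, it suffices to find admissible $\Psi_k$, independent of $T$ and supported in $B_{2\varepsilon}(p_1)$, such that $Q(\Psi_k)$ is bounded and $\sum_kQ(gX_k,\Psi_k)$ has a nonzero limit.

*Step 5: the case where $b$ is bounded near $p_1$.* Then $v$ converges smoothly near $p_1$, and the limit of $b$ is nonzero at $p_1$. Let $\chi\ge0$ be a cutoff in a small neighbourhood of $p_1$, with $\chi(p_1)=1$. Put $\Psi=\chi\,\partial g\,b$ and $\Psi_k=u_k\Psi$. Using $\sum u_k\partial u_k=0$ and $\sum u_kX_k=0$, we find
$$\sum_kQ(gX_k,\Psi_k)=-\int\langle gb,\bar D\Psi\rangle=\int\langle\partial g\,b+g\tau,\Psi\rangle .$$
This has the same positive limit as $\int\chi|\partial g|^2|b|^2$.

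*Step 6: the case where $p_1$ is a $b$-point.* Apply the reflected form of Proposition 4.2 to the second bubble, with $\ell=\varepsilon/s'$, to obtain sections $\tilde Z_k$. Let $\chi$ be a real cutoff supported in $B_{2\varepsilon}(p_1)$ and equal to $1$ on $B_{3\varepsilon/2}(p_1)$. Put $\tilde g=\chi/(\bar z-\bar p_j')$ and
$$\Psi_k=s'^{-1}\tilde Z_k\big((z-p_j')/s'\big)\ \text{ on }B_\varepsilon(p_j'),\qquad\Psi_k=\tilde gX_k\ \text{ elsewhere}.$$
As in Step 4, these sections are admissible and $Q(\Psi_k)$ is bounded.

Compute $Q(gX_k,\Psi_k)$ from the last expression in (3.3). On the support of $\Psi_k$, the quantities $a$, $gX_k$ and $D(gX_k)$ are bounded. The core $B_{T_0s'}(p_j')$ therefore contributes $o(1)$, by (b) and (c). Outside the core, (a) shows that $\Psi_k-\tilde gX_k$ and its $D$-derivative are $O(s')$ in $L^1$. The reflected and polarized form of (3.4) now gives
$$\sum_kQ(gX_k,\Psi_k)=\int\frac{\partial g\;\bar\partial\chi}{z-p_j'}+o(1)=-\pi\,\partial g(p_j')+o(1)\longrightarrow\frac\pi{(p_1-p_0)^2}\ne0 .$$
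Both cases contradict (5.1). $\square$

## 6. THE SHRINKING MODE

We finish the proof of Theorem 1.1 for $q=3$. Let $\kappa$ be the exponent that Proposition 4.2 attaches to $u_\infty$. Choose $\theta<1$ with $\theta(2+\kappa)>2$, and put $\ell=h^{-\theta}$. By Proposition 5.1 and $\tau=O(h^2)$, Proposition 4.2 applies on $B_\ell$ for a suitable basis.

Let $V_k=Z_k$ on $B_\ell$. Outside $B_\ell$, let $V_k=gX_k$ with $g=\eta(z/R)/z$. By (c), (3.4) and (2.6),
$$\sum_kQ(V_k)\le C(\ell^{-2-\kappa}+R^{-2})=o(h^2),\qquad[V_k]^2\le C\log(1/h).\tag{6.1}$$

Fix $T>T_0$. Put $\varphi_k=-\chi_TM_2\langle DS_k,a_\infty\rangle/W_2$, where $\chi_T$ is a cutoff between $B_T$ and $B_{T+1}$ with derivatives bounded independently of $T$. We estimate $\sum_k\int\mathcal B(V_k,\varphi_k)$ in three regions, with constants independent of $T$.

On $B_T$ we pass to the limit and apply Proposition 3.3. The sections $S_k$ and their derivatives are $O(1/|z|)$, so the boundary terms are $O(1/T)$. The limit is
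$$-c_*\sum_k\int_{B_T}|\omega_k|^2+O(1/T),\qquad\omega_k=a_\infty\otimes DS_k-S_k\otimes Da_\infty .$$

The annulus $B_{T+1}\setminus B_T$ contributes $O(1/T)$.

Outside $B_{T+1}$, we have $V_k=(g+\delta_k)X_k$. Here $\delta_k=O(|z|^{-3})$, and all derivatives of $g+\delta_k$ are $O(|z|^{-2})$. By the last assertion of Lemma 3.2,
$$\sum_k\mathcal B(V_k,0)=|g|^2\sum_k\mathcal B(X_k,0)+O(|z|^{-3})\le C|z|^{-3}.$$
So this region contributes at most $C/T$.

Sum (3.6) over $k$, divide by $h^2$, and use (6.1). In the limit,
$$c_*\sum_k\int_{B_T}|\omega_k|^2\le C/T .$$
Letting $T\to\infty$ shows that every $\omega_k$ vanishes. The meromorphic functions $S_k/a_\infty$ are therefore constants $c_k\ne0$. Since $S_k=g_kX_k$ and $\sum|X_k|^2=1$, for large $|z|$ we have
$$|a_\infty|^{-2}=\sum_k|c_k/g_k|^2=c|z|^2\big(1+O(|z|^{-2})\big),\qquad c>0 .$$
This expansion can be differentiated, so $\partial\bar\partial\log|a_\infty|^2=O(|z|^{-4})$. But $\bar Da_\infty=0$ and $[D,\bar D]=|a_\infty|^2$ give Liouville's equation
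$$\partial\bar\partial\log|a_\infty|^2=-|a_\infty|^2\sim-c^{-1}|z|^{-2}.$$
This contradiction proves Theorem 1.1. $\square$

## 7. INSTANTONS HELD BY THE BOUNDARY

We prove Theorem 1.2, working again on the unit lattice. Step 2 is a lattice analogue, near the family of instantons, of the rigidity estimate of Ref. 2. It suffices to treat sequences with $\rho^2/L\to\infty$ and $\rho/L\to0$, and to obtain the conclusion along a subsequence with $\varepsilon\to0$.

*Step 1: a constrained problem.* For $p=(O,x_0,\lambda)\in SO(3)\times\mathbb C\times(0,\infty)$, put
$$U_p(x)=O\,U\Big(\frac{x-x_0}\lambda\Big),\qquad\varpi_p(x)=\frac{\lambda^2}{(\lambda^2+|x-x_0|^2)^2}.$$
Then $|\nabla U_p|^2=8\varpi_p$ and $-\Delta U_p=8\varpi_pU_p$. Let $p_*=(\mathrm{Id},0,\rho)$, and define
$$\mathcal D(w)=\frac12\sum_{x,y}J(x-y)|w_x-w_y|^2,\qquad\|w\|_p^2=\mathcal D(w)+\sum_x\varpi_p|w|^2,$$
$$\mathcal E(m)=\tfrac12\mathcal D(m)+\sum_xW(|m|).$$
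On configurations equal to $m_\beta U_{p_*}$ outside $\Lambda_L$, the functionals $\mathcal E$ and $\mathcal F_{\Lambda_L}$ differ by a constant. For $\lambda\asymp\rho$, Taylor's formula and Poisson summation give
$$U_p-J*U_p=2M_2\varpi_pU_p+O(\rho^{-2}\varpi_p),\qquad\mathcal E(m_\beta U_p)=\pi m_\beta^2M_2+O(\rho^{-2}).\tag{7.1}$$

Minimize $\mathcal E(m)$ over the compact set of pairs $(m,p)$ such that $m$ has the given boundary condition and
$$\rho/2\le\lambda\le2\rho,\qquad|x_0|\le L/2,\qquad\|m-m_\beta U_p\|_p\le\rho^{-1/2}.\tag{7.2}$$
Let $(m,p)$ be a minimizer.

Next minimize $\|m-m_\beta U_{p'}\|_p$ over those $p'=(O',x_0',\lambda')$ for which $(O^{-1}O',(x_0'-x_0)/\lambda,\lambda'/\lambda)$ lies in a fixed small compact neighbourhood of $(\mathrm{Id},0,1)$. By (7.2), these relative parameters tend to $(\mathrm{Id},0,1)$. The minimum is thus interior. So $w=m-m_\beta U_{p'}$ is orthogonal, for $\|\cdot\|_p$, to the six derivatives of $U_{p'}$ with respect to its parameters. Put $t=\|w\|_p\le\rho^{-1/2}$ and $\varpi=\varpi_{p'}$, and note that $\varpi/\varpi_p\to1$ uniformly.

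*Step 2: $t=O(1/\rho)$.* Let $\vartheta=|m|^2-m_\beta^2$, so that
$$2m_\beta U_{p'}\cdot w=\vartheta-|w|^2 .\tag{7.3}$$
Since $w$ is bounded and $\nabla U_{p'}$ decays quadratically, we may sum by parts. By (7.1),
$$\mathcal E(m)-\mathcal E(m_\beta U_{p'})=\tfrac12\mathcal D(w)+M_2\sum\varpi(\vartheta-|w|^2)+\sum W(|m|)+O(\rho^{-2}).$$
Now $W\ge c\vartheta^2$ and $\sum\varpi^2=O(\rho^{-2})$. Also $\mathcal E(m)\le\mathcal E(m_\beta U_{p_*})$. Hence
$$\mathcal D(w)-2M_2\sum\varpi|w|^2+c\sum\vartheta^2\le C\rho^{-2}.\tag{7.4}$$

Suppose $t\rho\to\infty$. Interpolate $w/t$ piecewise linearly, and rescale and rotate so that $U_{p'}$ becomes $U$. Under stereographic projection, the resulting maps are bounded in $H^1(S^2)$. Along a subsequence they converge to some $w_\infty$, weakly in $H^1(S^2)$ and strongly in $L^2(S^2)$.

By (7.4), $\sum\vartheta^2=O(t^2)$, so $t^{-2}\sum\varpi\vartheta^2\to0$. Together with (7.3) and $t\to0$, this gives $U\cdot w_\infty=0$. Lower semicontinuity in (7.4) gives
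$$\int\big(|\nabla w_\infty|^2-|\nabla U|^2|w_\infty|^2\big)\le0 .$$
Write $w_\infty=V+\bar V$ with $V\in\mathcal T$. For the map $U$ we have $a=0$. By (3.1), (3.3) and density, the last integral equals $8\int|DV|^2$.

Thus $DV=0$, which means that $w_\infty$ is a conformal vector field of the sphere composed with $U$. These fields are exactly the span of the six parameter derivatives. Orthogonality passes to the limit, so $w_\infty=0$. Then $t^{-2}\sum\varpi|w|^2\to0$ and $t^{-2}\mathcal D(w)\to1$, which contradicts (7.4).

*Step 3: the boundary fixes the parameters.* Along a subsequence,
$$(O',\ x_0'/L,\ \lambda'/\rho)\to(\bar O,\ y_0,\ \bar\lambda),\qquad|y_0|\le1/2 .$$
On the annulus $2L<|x|<3L$ we have $w=m_\beta(U_{p_*}-U_{p'})$. Here the hypothesis $\rho^2/L\to\infty$ enters, through
$$\mathcal D(w)=O(\rho^{-2})=o(\rho^2/L^2).$$
At infinity, $U(z)=(0,0,1)+(2z/|z|^2,0)+O(|z|^{-2})$, and this expansion can be differentiated. Put $x=Ly$, multiply $w$ by $L/\rho$, and pass to the limit. We find that
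$$\Big(\frac y{|y|^2},0\Big)-\bar\lambda\,\bar O\Big(\frac{y-y_0}{|y-y_0|^2},0\Big)$$
is constant on $2<|y|<3$. By analytic continuation and comparison of the singularities, $y_0=0$, $\bar\lambda=1$ and $\bar O=\mathrm{Id}$.

The pair $(m,p')$ therefore satisfies all the inequalities (7.2) strictly. So does $(\hat m,p')$ for every $\hat m$ close to $m$ with the same boundary condition. Hence $m$ is a local minimizer of $\mathcal F_{\Lambda_L}$.

Finally, some site $y$ within distance $\rho$ of $x_0'$ has $|w_y|\le Ct$. The effective resistance bound on $\mathbb Z^2$ gives
$$|w_x-w_y|^2\le C\mathcal D(w)\log(2+|x-y|).$$
Thus $\sup_{\Lambda_L}|w|\le C\rho^{-1}\sqrt{\log L}\to0$. Moreover, $U_{p'}-U((\cdot-x_0')/\rho)\to0$ uniformly. Outside $\Lambda_L$, both $m/m_\beta$ and $U((\cdot-x_0')/\rho)$ tend uniformly to $(0,0,1)$. This proves Theorem 1.2. $\square$
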